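# The maximum bias of robust factor analysis in identified models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal factor analysis (PFA) decomposes a robust scatter matrix, and its influence function is obtained from a linear system. We ask what outliers can do when this system is singular although the model is identified. Consider an identified normal $k$-factor model with positive specific variances, and a fraction $\varepsilon\to0$ of contamination. The maximum bias of PFA based on the minimum covariance determinant is then of exact order $\varepsilon^{1/m}$, and no method improves on this order uniformly over nearby models. The possible values of $m$ are $1$, $2$ and all rational numbers from $3$ on. The supremum of $m$ over models with $k$ factors is $1$ for $k\le2$. For $k\ge3$ it lies between $k^{ck}$ and $(2k)^k$, where $c>0$ is a small absolute constant, so it grows faster than exponentially. The extreme models have neither weak factors nor small specific variances. They are constructed with tools from fast matrix multiplication.

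## 1. Introduction

Pison, Rousseeuw, Filzmoser and Croux [12] make factor analysis resistant to outliers in two steps. They compute the minimum covariance determinant (MCD) scatter matrix, and then decompose it by principal factor analysis (PFA). Extending work of Tanaka and Odaka [17], they obtain the influence function of the specific variances from a linear system
$$(I_p-B)\,IF(x,P,G)=b(x).\tag{1.1}$$
The right-hand side is bounded for the MCD. When $I_p-B$ is invertible, the second step therefore keeps the bounded influence of the first.

Identification of the model does not make $I_p-B$ invertible. How much robustness can then be lost in the second step?

Invertibility is essentially the regularity condition of Anderson and Rubin [1], and it holds for almost all loadings when $k$ is within the Ledermann bound [15]. It is known that covariance structures can be identified while their Jacobian is singular [16] (see also [10]), and that a singular information matrix slows down estimation [13]. Recent work on irregular factor models treats weak identification with one or two factors [5] and learning coefficients [6]. We know of no result on how unstable an identified factor model can be.

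In Section 2 we attach an exponent $m\ge1$ to each identified model with positive specific variances. Section 3 shows that at the normal distribution the maximum bias is of order $\varepsilon^{1/m}$. The lower bound there is a two-point argument in the tradition of [8]. Section 4 determines which exponents occur. For this we convert systems of equations into factor models. Tunçel et al. [18] gave such a conversion, with polynomial overhead, for the variant without sign constraints on the diagonal. Ours has linear overhead and preserves the exponent.

Section 5 contains the main result: the logarithm of the worst exponent with $k\ge3$ factors is of order $k\log k$. The upper bound applies a general inequality for polynomials [7], as Chen et al. [3] do for other rank constraints. The classical examples of large exponents are chains of powers [9], and these give only exponential growth in $k$. To go further we use ideas of Schönhage [14], Coppersmith [4] and Pan [11] on matrix multiplication. Two derivations are deferred to the appendix.

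## 2. The factor analysis model

The orthogonal factor model with $p$ variables and $k\ge1$ factors has covariance matrix
$$\Sigma=A_0+\operatorname{diag}(\Psi),\qquad A_0=\Lambda\Lambda^t.\tag{2.1}$$
Throughout, $\Lambda\in\mathbb R^{p\times k}$ has rank $k$ and all entries of $\Psi$ are positive. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\asymp$ for equality up to positive constant factors.

Call $(A,P)$ *admissible* if $A$ is positive semidefinite of rank at most $k$ and $P\in\mathbb R^p$ is nonnegative. Such a pair is a *representation* of $A+\operatorname{diag}(P)$. The model is *identified* if $\Sigma$ has only one representation. By compactness, admissible pairs then satisfy
$$A+\operatorname{diag}(P)\to\Sigma\quad\Longrightarrow\quad(A,P)\to(A_0,\Psi).\tag{2.2}$$
Given a scatter functional $S$, the PFA functional $(A(H),P(H))$ is an admissible pair minimizing $|S(H)-A-\operatorname{diag}(P)|$.

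Let the columns of $V$ and $N$ be orthonormal bases of the column space of $\Lambda$ and of its orthogonal complement, and put $Q=NN^t$. The best rank $k$ approximation has derivative $Y\mapsto Y-QYQ$ at $A_0$. Differentiating the first-order equations of PFA thus shows that in (1.1)
$$I_p-B=Q\circ Q,$$
the entrywise square of $Q$.

For symmetric $Y$ near $A_0$, consider the Schur complement
$$\sigma(Y)=N^tYN-N^tYV(V^tYV)^{-1}V^tYN.$$
It is smooth, and it vanishes exactly when $Y$ has rank $k$, in which case $Y$ is positive semidefinite. Moreover $\sigma(Y-NWN^t)=\sigma(Y)-W$. So $|\sigma(Y)|$ is comparable to the distance from $Y$ to the matrices of rank $k$. For $D=\operatorname{diag}(d)$ put
$$F(d)=\sigma(A_0+D)=N^tD(I+A_0^+D)^{-1}N,\tag{2.3}$$
where $A_0^+$ is the Moore–Penrose inverse. This measures the lack of fit when the specific variances are held at $\Psi-d$. In an identified model, $0$ is an isolated zero of $F$.

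The (Łojasiewicz) *exponent* of an analytic map $f$ with an isolated zero at $0$ is the least $m$ such that $|f(x)|\ge c|x|^m$ near $0$ for some $c>0$. If $f$ is rational, the minimum of $|f|$ on the sphere of radius $\rho$ is a semialgebraic function of $\rho$. Hence $m$ is rational and
$$\min_{|x|=\rho}|f(x)|\asymp\rho^m.\tag{2.4}$$
The *corank* of $f$ is the dimension of the kernel of $f'(0)$.

The exponent and corank of an identified model are defined as those of $F$. They do not depend on $\Psi$. Since $|F'(0)d|^2=d^t(Q\circ Q)d$, the corank is that of $I_p-B$. In particular, $m=1$ if and only if (1.1) is nonsingular.

**Lemma 1.** *Let $f$ be analytic with $f(0)=0$. Let $\mathcal X$ be an analytic submanifold through $0$, of positive dimension, with $\operatorname{dist}(x,\mathcal X)=O(|f(x)|)$. Then $0$ is an isolated zero of $f$ if and only if it is one of $f|_{\mathcal X}$, and the two maps then have the same exponent and corank.*

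*Proof.* A point $x'\in\mathcal X$ nearest to $x$ satisfies $|x-x'|+|f(x')|=O(|f(x)|)$. Exponents are at least $1$, so a bound $|x'|=O(|f(x')|^{1/m})$ on $\mathcal X$ extends to all $x$. The converse is trivial. If $f'(0)v=0$, then $\operatorname{dist}(\theta v,\mathcal X)=O(\theta^2)$, so $v$ is tangent to $\mathcal X$. ∎

Suppose the corank is positive. Choose a maximal set of entries of $F$ with independent linear parts. Lemma 1 applies to their zero set $\mathcal X$, and $F|_{\mathcal X}$ has no linear part. If its quadratic part has no nonzero real zero, then $m=2$. Otherwise $m\ge3$. Hence
$$m\in\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big).\tag{2.5}$$
For corank one, $\mathcal X$ is a curve on which $|F(d)|\asymp|d|^m$.

**Example 1.** Three factors for six variables can have two representations [19]. Here is a model in which two such solutions have merged. Put $u=(1,1,-2)^t$, $v=(1,-1,0)^t$ and
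$$\Lambda=\begin{pmatrix}v&u&0\\ v&u&u\end{pmatrix}.$$
Let $L_1,L_2$ be the $3\times3$ blocks of the loadings in any representation. Then $L_1L_2^t=vv^t+uu^t$ has rank $2$ and null vector $\mathbf1$. So some $L_i$ has rank $2$ with $L_i^t\mathbf1=0$, which fixes the diagonal of $L_iL_i^t$. The Schur complement of this block has rank at most one and agrees off the diagonal with $uu^t$ or $uu^t/2$. This fixes the other diagonal, so the model is identified.

Up to normalization, $N$ has columns $(\mathbf1,0)$, $(0,\mathbf1)$ and $(v,-v)$. The kernel of $F'(0)$ is spanned by $(u,-u)$. The entry $F_{12}$ has no linear part, and its quadratic part in this direction is a nonzero multiple of $(u,0)^tA_0^+(0,u)=-1$. Therefore $m=2$.

## 3. The maximum bias of PFA

Let $G=N_p(\mu,\Sigma)$, and let $\mathcal H_\varepsilon$ consist of all mixtures $(1-\varepsilon)G+\varepsilon K$ with $K$ an arbitrary distribution. The maximum bias of the specific variances is
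$$\operatorname{bias}(\varepsilon)=\sup_{H\in\mathcal H_\varepsilon}|P(H)-\Psi|,$$
where the supremum includes all minimizers in case of ties. We assume that $S$ is Fisher consistent at normal distributions and that
$$\sup_{H\in\mathcal H_\varepsilon}|S(H)-\Sigma|=O(\varepsilon).\tag{3.1}$$
The appendix verifies (3.1) for the MCD. Constants in this section depend on the model.

**Theorem 1.** *Let the model be identified with exponent $m$, and let $\varepsilon\to0$.*

*(a) PFA based on $S$ has $\operatorname{bias}(\varepsilon)\asymp\varepsilon^{1/m}$.*

*(b) The set $\mathcal H_\varepsilon$ contains a normal distribution $G'$ whose covariance matrix $\Sigma'=\Sigma+O(\varepsilon)$ has a representation $(A',\Psi')$ with $|\Psi'-\Psi|\asymp\varepsilon^{1/m}$. If the corank is at most one, this holds for every representation of $\Sigma'$.*

*Proof.* We begin with (b). Put $\gamma=\varepsilon/p$. If $m=1$, take $d=0$. Otherwise use (2.4) to choose $d$ with $|d|\asymp\varepsilon^{1/m}$ and $|F(d)|\le\gamma\lambda_{\min}(\Sigma)$. For corank one, take $d$ on the curve $\mathcal X$. The pair
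$$A'=\frac{A_0+D-NF(d)N^t}{1-\gamma},\qquad\Psi'=\frac{\Psi-d}{1-\gamma}$$
is admissible and represents $\Sigma'=(\Sigma-NF(d)N^t)/(1-\gamma)$. In both cases $|\Psi'-\Psi|\asymp\varepsilon^{1/m}$.

We have $\Sigma\preceq\Sigma'\preceq\frac{1+\gamma}{1-\gamma}\Sigma$. Hence $G'=N_p(\mu,\Sigma')$ satisfies
$$\frac{dG'}{dG}\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^{p/2}\ge1-\varepsilon,$$
which means that $G'\in\mathcal H_\varepsilon$.

For corank zero, $\Sigma'$ is a multiple of $\Sigma$ and has no other representation. For corank one, write the specific variances of any representation as $(\Psi-d')/(1-\gamma)$. By (2.2), $d'$ is small, and the rank condition reads $F(d')=F(d)$. Thus $d'\in\mathcal X$ and $|d'|\asymp|d|$.

The lower bound in (a) follows from $S(G')=\Sigma'$. For the upper bound, PFA fits $S(H)$ at least as well as $(A_0,\Psi)$ does. With $d=\Psi-P(H)$, (3.1) then gives $A(H)=A_0+D+O(\varepsilon)$, and $d\to0$ uniformly by (2.2). Since $\sigma(A(H))=0$, we get $|F(d)|=O(\varepsilon)$ and hence $|d|=O(\varepsilon^{1/m})$. ∎

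Part (b) shows that the loss is not specific to PFA. The distribution $G'$ is both a contaminated version of $G$ and a clean factor model, so any functional errs by order $\varepsilon^{1/m}$ in one of the two cases. For corank at most one, the error occurs at $G$ itself for every functional that returns an exact representation at normal factor models.

The exponent also governs the sampling error. By the same proof, PFA based on a root-$n$ consistent scatter estimator has error $O_P(n^{-1/(2m)})$. For $\varepsilon=n^{-1/2}$, samples from $G$ and $G'$ are contiguous, so no estimator is faster under both.

## 4. The possible exponents

A *network of size $r$* is a matrix-valued function
$$f(z)=C\,Y(I-\Gamma Y)^{-1}E,\qquad Y=\operatorname{diag}\big(y_1(z),\dots,y_r(z)\big),\tag{4.1}$$
where the $y_i$ are linear forms and $C,\Gamma,E$ are constant real matrices. Only the number of forms is counted. Sums and direct sums of networks are networks, and their sizes add. A product of $j$ linear forms, placed in one entry, is a network of size $j$ in which $\Gamma$ is a shift matrix. So every polynomial map vanishing at $0$ is a network.

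The map (2.3) is a very special network, since it is symmetric and each variable occurs only once. The next result, proved in the appendix, shows that these restrictions cost only a constant factor.

**Proposition 1.** *Let $f$ be a network of size $r$ with an isolated zero at $0$, of exponent $m>1$. There is a loading matrix $\Lambda$ with $16r$ rows such that, for every positive $\Psi$, model (2.1) is identified and has the exponent and corank of $f$. The eigenvalues of $\Lambda^t\Lambda$ can be taken arbitrarily close to $1$.*

**Theorem 2.** *The exponents of identified factor models are exactly $1$, $2$ and the rational numbers $m\ge3$.*

*Proof.* By (2.5), no other values occur. One factor with three equal loadings gives $m=1$, and Example 1 gives $m=2$.

Write a rational $m\ge3$ as $a+1+b/n$, with integers $a\ge2$ and $0\le b<n$. Let $f(x_0,\dots,x_n)$ consist of the polynomials
$$x_ix_j-x_{i'}x_{j'}\quad(i+j=i'+j'),\qquad x_n-x_0^2,\qquad x_0^ax_b.$$
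On the curve $x_i=\theta^{n+i}$ we have $|f|\asymp|x|^m$. By Proposition 1, it remains to rule out a sequence of nonzero points $x\to0$ with $|f(x)|=o(|x|^m)$.

Any limit point $\bar x$ of $x/|x|$ has $\bar x_n=0$ and $\bar x_i^2=\bar x_{i-1}\bar x_{i+1}$ for $0<i<n$. So $\bar x_1=\dots=\bar x_n=0$, and $|x_0|\sim|x|$. Since $m\ge3$, it follows that $x_ix_{n-i}\sim x_0^3$, whence $|x_i|\ge(1-o(1))x_0^2$ for all $i$. This in turn gives $x_1x_i\sim x_0x_{i+1}$, so $x_i\sim x_0(x_1/x_0)^i$. Taking $i=n$ yields $|x_1/x_0|\sim|x_0|^{1/n}$. But then $|x_0^ax_b|\sim|x|^m$, a contradiction. ∎

## 5. The worst model with $k$ factors

Let $m_k$ be the supremum of the exponent over all identified models with $k$ factors and any number of variables.

**Theorem 3.** *We have $m_1=m_2=1$. There is an absolute constant $c>0$ such that for all $k\ge3$,*
$$k^{ck}\le m_k\le\tfrac12\big((2k-1)^k+1\big).$$
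*For large $k$, the lower bound holds for a model with $p\le4k$ variables and corank one. In this model $\Psi$ is any positive vector, and the eigenvalues of $\Lambda^t\Lambda$ are as close to $1$ as desired.*

### 5.1. The upper bound

Order the variables so that the leading $k\times k$ block $A_{11}$ of $A_0$ is invertible. Split $d=(d^{(1)},d^{(2)})$ and $D=D_1\oplus D_2$ accordingly. The ordinary Schur complement
$$F^\sharp(d)=A_{22}+D_2-A_{21}(A_{11}+D_1)^{-1}A_{12}$$
is also comparable to the distance from $A_0+D$ to the matrices of rank $k$. Hence $|F^\sharp|\asymp|F|$.

Multiplied by $\det(A_{11}+D_1)$, the off-diagonal entries of $F^\sharp$ become polynomials $g_{ij}(d^{(1)})$ that are affine in each of the $k$ variables. The diagonal of $F^\sharp$ is $d^{(2)}$ plus a smooth function of $d^{(1)}$ vanishing at $0$. Identification therefore makes $0$ an isolated common zero of the $g_{ij}$.

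Gwoździewicz [7] proved that a real polynomial $g$ of degree $e$ in $k$ variables, with an isolated zero at $0$, satisfies $|g(x)|\ge c'|x|^{(e-1)^k+1}$ near $0$ for some $c'>0$. Apply this to $\sum g_{ij}^2$, which has degree at most $2k$. Together with $|d|=O(|d^{(1)}|+|F^\sharp(d)|)$, this gives the upper bound.

The case $k\le2$ reflects the identification criteria of [1], and we include a direct argument. Let $b_j$ be the columns of $A_{11}^{-1}A_{12}$. For $i\ne j$,
$$F^\sharp_{ij}=b_i^tD_1(I+A_{11}^{-1}D_1)^{-1}b_j.$$
If $m>1$, some $D_1\ne0$ has $b_i^tD_1b_j=0$ for all $i\ne j$. If $D_1$ has rank one, all $g_{ij}$ vanish on the line it spans. Otherwise the nonzero $b_j$ are pairwise orthogonal for a nondegenerate form on the plane. So there are at most two of them, or they are all parallel. All $g_{ij}$ are then multiples of one polynomial $\alpha_1d_1+\alpha_2d_2+\alpha_3d_1d_2$, for which $0$ is not an isolated zero. Both cases contradict identification.

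### 5.2. Many powers from a small network

The chain $z_2=z_1^q,\dots,z_n=z_{n-1}^q,\ z_n^q=0$ has exponent $q^n$. Building each power separately, even by repeated squaring, takes size of order $n\log q$. We need size $O(n)$ while $q$ is a positive power of $n$.

Two facts make this possible. First, many scalar powers can be read from a few matrix powers, up to terms in later variables.

**Lemma 2.** *Let $\delta$ be a multiple of $4$, let $q\ge2$ be coprime to $\delta$, and put $\nu=\delta^2/16$. There are a linear map $Z:\mathbb R^\nu\to\mathbb R^{\delta\times\delta}$, linear functionals $\phi_1,\dots,\phi_\nu$ and real $\delta\times\delta$ matrices $L_{ig},R_{ig}$ such that*
$$\Pi(Z)=\sum_{i=1}^{q^2}\Big(\sum_{g=1}^4L_{ig}ZR_{ig}\Big)^q$$
*satisfies $\phi_j(\Pi(Z(z)))=z_j^q$ whenever $z_{j+1}=\dots=z_\nu=0$.*

*Proof.* We work with complex matrices of order $h=\delta/2$, regarded as real matrices of order $\delta$. Define $Te_j=e_{j+1}$ and $\Omega e_j=e^{2\pi\mathrm ij/h}e_j$, with indices $0,\dots,h-1$ taken modulo $h$. These matrices commute up to a root of unity, and the $T^a\Omega^b$ with $0\le a,b<h$ form a basis.

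Take real variables $z_{ab}$ with $0\le a,b<h/2$, ordered lexicographically. For $q$th roots of unity $\zeta,\xi$ put
$$Z^{\zeta,\xi}=\sum z_{ab}\,\zeta^a\xi^b\,T^a\Omega^b,\qquad Z=Z^{1,1},\qquad\Pi=\sum_{\zeta,\xi}(Z^{\zeta,\xi})^q.$$
Expand $\Pi$. Summing over $\zeta,\xi$ retains the products $z_{a_1b_1}\cdots z_{a_qb_q}$ whose mean index $(a,b)$ is integral. Such a product multiplies $T^{qa}\Omega^{qb}$. Since $q$ is coprime to $h$, different means give different basis elements.

If all variables after $z_{ab}$ vanish, the only remaining product with mean $(a,b)$ is $z_{ab}^q$. Its coefficient is a nonzero constant. To obtain $\phi_{ab}$, take the coefficient of $T^{qa}\Omega^{qb}$, divide by this constant, and take the real part.

It remains to write $Z^{\zeta,\xi}$ as a sum of four terms $LZR$. Let $\Delta=\operatorname{diag}(1,\zeta,\dots,\zeta^{h-1})$. Conjugation by $\Delta$ multiplies the nonzero entry in column $j$ of $T^a\Omega^b$ by $\zeta^a$ if $j+a<h$, and by $\zeta^{a-h}$ otherwise. Because $a<h/2$, the latter entries are exactly those in the upper right block of order $h/2$. With $J$ the projection on the first $h/2$ coordinates,
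$$Z^{\zeta,1}=\Delta Z\Delta^{-1}+(\zeta^h-1)\,J\Delta Z\Delta^{-1}(I-J).$$
In the Fourier basis $\Omega$ is a cyclic shift and $T$ is diagonal, so a formula of the same kind inserts the factors $\xi^b$. Composing the two gives four terms. ∎

For suitable constant matrices we can write
$$\Pi(Z)=C\,\mathcal Y(I-\Gamma\mathcal Y)^{-1}E,\qquad\mathcal Y=I_{4q^3}\otimes Z.\tag{5.1}$$
To see this, index the copies of $Z$ by $(i,e,g)$ with $1\le e\le q$. Let $E$ have block $R_{ig}$ at $(i,1,g)$, and let $C$ have block $L_{ig}$ at $(i,q,g)$. Let $\Gamma$ have block $R_{ig'}L_{ig}$ in row $(i,e+1,g')$ and column $(i,e,g)$. All other blocks are zero. Surplus copies of $Z$ can be left unused.

The second fact is that many copies of matrices can share the same linear forms. The proof takes a tensor power of Schönhage's identity [14], in the spirit of [4]. Keeping a single homogeneous part of that power would lose an unbounded factor, which we cannot afford. We keep all parts and separate them by a device akin to Pan's aggregation [11].

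**Lemma 3.** *Let $s,t$ be positive integers with $\binom{2t}t>s$. Put $\delta_l=3^l(2t)^t$ and $r_0=10^s(2t+1)^{2t}$. For each $\alpha\subseteq\{1,\dots,s\}$, let $Z_\alpha$ be a variable square matrix of order $\delta_{|\alpha|}$. There is a block diagonal matrix*
$$M_0\oplus\dots\oplus M_s=U^t\operatorname{diag}(y)\,W,$$
*with $U,W$ constant and $y\in\mathbb R^{r_0}$ linear in the $Z_\alpha$, such that*
$$M_l=\bigoplus_{|\alpha|=l}I_{4^{s-l}}\otimes Z_\alpha\quad\text{whenever }Z_\alpha=0\text{ for all }|\alpha|>l.$$

*Proof.* Index $\mathbb R^{10}$ by the nine pairs $(i,j)\in\{1,2,3\}^2$ and a symbol $*$. Identify $3\times3$ matrices with the vectors that vanish at $*$. Let $U_1,W_1\in\mathbb R^{10\times3}$ have rows $e_i^t$ and $e_j^t$ respectively at $(i,j)$, and row $\mathbf1^t$ at $*$. Then $U_1^t\operatorname{diag}(Z)W_1=Z$ for every $3\times3$ matrix $Z$.

The vector $\pi=(1,\dots,1,-1)$ satisfies $U_1^t\operatorname{diag}(\pi)W_1=0$. So the column spaces $\mathcal U,\mathcal W$ of $U_1,W_1$ are orthogonal for the nondegenerate form $\operatorname{diag}(\pi)$. This form pairs the four-dimensional spaces $\mathcal W^\perp/\mathcal U$ and $\mathcal U^\perp/\mathcal W$ perfectly. Hence there are $U_0,W_0\in\mathbb R^{10\times4}$ with
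$$U_a^t\operatorname{diag}(\pi)W_b=\begin{cases}I_4&\text{if }a=b=0,\\0&\text{otherwise.}\end{cases}\tag{5.2}$$

Next let $\mathcal A$ be the space of arrays on $\{0,\dots,2t\}^{2t}$ whose sums along each coordinate vanish. Such an array is freely determined by its entries on $\{1,\dots,2t\}^{2t}$. For a set $J$ of $t$ coordinates, let $K_J$ be the matrix with entries $1[\omega_J=a]$, where $\omega\in\{0,\dots,2t\}^{2t}$ indexes rows and $a\in\{1,\dots,2t\}^J$ indexes columns.

The map $w\mapsto K_J^t\operatorname{diag}(w)K_{J^c}$ is a bijection from $\mathcal A$ to the square matrices of order $(2t)^t$. For another $t$-set $J'\ne J$,
$$K_J^t\operatorname{diag}(w)K_{J'^c}=0,\tag{5.3}$$
because a coordinate in $J'\setminus J$ is summed freely. Fix distinct $t$-sets $J_0,\dots,J_s$.

For $|\alpha|=l$, with $\alpha_j=1[j\in\alpha]$, put
$$U_\alpha=U_{\alpha_1}\otimes\dots\otimes U_{\alpha_s}\otimes K_{J_l},\qquad W_\alpha=W_{\alpha_1}\otimes\dots\otimes W_{\alpha_s}\otimes K_{J_l^c}.$$
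Using $J_l$, regard $Z_\alpha$ as an element of $(\mathbb R^{3\times3})^{\otimes\alpha}\otimes\mathcal A$. Inserting a factor $\pi$ at each position outside $\alpha$ gives a vector $y_\alpha\in\mathbb R^{r_0}$.

Consider the block $U_{\alpha'}^t\operatorname{diag}(y_\alpha)W_{\alpha''}$. By (5.3) it vanishes unless $|\alpha'|=|\alpha''|$, and by (5.2) it vanishes unless $\alpha\supseteq\alpha'\cup\alpha''$. For $\alpha=\alpha'=\alpha''$ it equals $I_{4^{s-l}}\otimes Z_\alpha$, after a fixed reordering of rows and columns. In every other nonzero block, $|\alpha|>|\alpha'|$. Take $y=\sum y_\alpha$, and form $U$ and $W$ by listing the $U_\alpha$ and $W_\alpha$ in order of $|\alpha|$. ∎

### 5.3. The lower bound

Let $k$ be large. Let $t$ be the least power of two with $2^t\ge\log_2k$, so that $(2t+1)^{2t}=k^{o(1)}$. Let $s$ be the largest integer with $32r_0\le k$. Then
$$r_0>k/320,\qquad s\sim\log_{10}k,\qquad\tbinom{2t}t\ge2^t>s.$$
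Let $q$ be the largest power of $5$ with $4q^3\le4^{s/20}$. Then $\log q\asymp\log k$, and Lemma 2 applies to every $\delta_l$.

Set $Z_\alpha=0$ for $|\alpha|>0.95s$. Parametrize each remaining $Z_\alpha$ as in Lemma 2, with its own variables. The total number $n$ of variables satisfies
$$16n=(2t)^{2t}\sum_{l\le0.95s}\binom sl9^l\in\Big[\frac{r_0}{2e},\,r_0\Big],\tag{5.4}$$
since a binomial variable with parameters $s$ and $0.9$ is at most $0.95s$ with probability tending to one. List the variables as $z_1,\dots,z_n$, matrix by matrix, with $|\alpha|$ nondecreasing.

For each $l\le0.95s$, form $C_lM_l(I-\Gamma_lM_l)^{-1}E_l$. Here $C_l$ and $\Gamma_l$ are direct sums, over $|\alpha|=l$, of the matrices in (5.1), and $E_l$ stacks the matrices $E$ vertically. There are enough copies because $4^{s-l}\ge4q^3$. The result has $\binom sl\delta_l^2$ entries. When all $Z_\alpha$ with $|\alpha|>l$ vanish, it is the stack of the $\Pi(Z_\alpha)$ with $|\alpha|=l$.

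Let $g(z)$ be the direct sum of these matrices over $l$. With $Y=\operatorname{diag}(y)$,
$$U^tYW(I-\Gamma U^tYW)^{-1}=U^tY(I-W\Gamma U^tY)^{-1}W,$$
so $g$ is a network of size $r_0$. It takes values in a space $\mathcal E$ of block diagonal matrices with $16n$ free entries. By Lemmas 2 and 3 there are linear functionals $\phi_j$ on $\mathcal E$ such that $g_j=\phi_j\circ g$ satisfies
$$g_j(z)=z_j^q\quad\text{whenever }z_{j+1}=\dots=z_n=0.\tag{5.5}$$
This triangular property makes the $\phi_j$ linearly independent. Since $g$ is Lipschitz near $0$, it also gives a constant $C_0$ with
$$|g_j(z)-z_j^q|\le C_0\max_{i>j}|z_i|\quad\text{near }0.\tag{5.6}$$

Put $\kappa=C_0+1$ and $z_{n+1}=0$. On the linear space
$$\{(z,w)\in\mathbb R^n\times\mathcal E:\ \phi_j(w)=\kappa z_{j+1}\text{ for }1\le j\le n\}$$
define $f(z,w)=g(z)-w$. This is a network of size at most $r_0+16n\le2r_0$.

*The zero at the origin is isolated.* At a zero of $f$ we have $g_j(z)=\kappa z_{j+1}$ for all $j$. If $z_j$ were the last nonzero coordinate, (5.5) would give $z_j^q=0$. So $z=0$, and then $w=0$.

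*The corank is one.* By (5.5) and (5.6), the Jacobian at $0$ of $(g_j-\kappa z_{j+1})_{j<n}$ with respect to $z_2,\dots,z_n$ is triangular with nonzero diagonal. No linear part involves $z_1$, and $g_n=z_n^q$ has none. So the kernel of $f'(0)$ is given by $z_2=\dots=z_n=0$ and $w=g'(0)z$.

*The exponent is at least $q^n$.* By the implicit function theorem, the equations $g_j=\kappa z_{j+1}$ for $j<n$ define a curve parametrized by $z_1$. On this curve put $\rho_j=\max_{i\ge j}|z_i|$. From (5.6) we get $\kappa\rho_{j+1}\le\rho_j^q+C_0\rho_{j+1}$, that is, $\rho_{j+1}\le\rho_j^q$. Fix $w_0\in\mathcal E$ with $\phi_j(w_0)=1[j=n]$, and take $w=g(z)-z_n^qw_0$. Then $(z,w)$ lies in the domain of $f$, and
$$|f(z,w)|=|w_0|\,\rho_n^q\le|w_0|\,|z|^{q^n}.$$

Proposition 1 now gives an identified model of corank one with at most $32r_0\le k$ variables, and hence fewer than $k$ factors. By (5.4), its exponent satisfies
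$$\log m\ge n\log q\ge ck\log k.$$

To reach exactly $k$ factors, adjoin one-factor models on separate triples of variables, with loadings $\mathbf1/\sqrt3$. Any representation of the enlarged model is block diagonal, and no block can have rank below its own number of factors. So the enlarged model is identified. Its map $F$ is a direct sum, so the exponent and corank are unchanged, and $p\le4k$.

The same padding of Example 1 gives $m_k\ge2$ for every $k\ge3$. Decreasing $c$ covers the finitely many remaining values of $k$. This completes the proof of Theorem 3. ∎

## 6. Discussion

With one or two factors, identification is enough for PFA to inherit the linear bias of the MCD. From three factors on it is not, and an identified model can turn a bias of order $\varepsilon$ in the scatter matrix into a bias of order $\varepsilon^{1/m}$ with $m=k^{\Theta(k)}$. The eigenvalues of $\Sigma$ give no warning of this. The matrix $Q\circ Q$ does detect the singularity, so its smallest eigenvalue is worth reporting with a robust factor analysis. Its rank does not measure the severity, since the extreme models lose only one rank.

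Singular models are exceptional, and our results concern a fixed model as $\varepsilon\to0$. The constant $c$ produced by the proof is very small, so the superexponential growth is an asymptotic statement. We have determined the order of $\log m_k$, but not its leading constant.

## Appendix

### A.1. The MCD satisfies (3.1)

By equivariance take $G=N_p(0,I)$. The MCD with coverage $\beta\in(0,1)$ chooses a function $0\le w\le1$ with $\int w\,dH=\beta$, so as to minimize the determinant of the covariance matrix $W$ of $wH/\beta$. The functional $S(H)$ is a fixed multiple of $W$. Let $\tau$ be the corresponding mean.

When all hyperplanes have mass below $\beta$, a minimizer exists. Every minimizer equals $1$ inside and $0$ outside an ellipsoid $(x-\tau)^tW^{-1}(x-\tau)=\rho^2$, almost everywhere with respect to $H$ [2]. This applies to $H\in\mathcal H_\varepsilon$ for small $\varepsilon$.

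A competitor supported on a fixed large ball bounds $\det W$ from above. The measure $wH$ dominates $(1-\varepsilon)wG$, which has mass at least $\beta-\varepsilon$ and projections with bounded densities. This bounds the eigenvalues of $W$ from below, and hence also from above. Then $\int w|x-\tau|^2dH=\beta\operatorname{tr}W$ bounds $\tau$. The ellipsoid has $G$-mass $\beta+O(\varepsilon)$, so $\rho$ stays in a compact subset of $(0,\infty)$.

Substitute $x=\tau+\rho W^{1/2}y$ and put $h(y)=(y,\ yy^t-|y|^2I/p)$. In these coordinates $G$ has density proportional to $\exp(\langle\theta,h(y)\rangle-\lambda|y|^2/2)$, where
$$\lambda=\rho^2\operatorname{tr}(W)/p,\qquad\theta=\big(-\rho W^{1/2}\tau,\ (\lambda I-\rho^2W)/2\big).$$
The definitions of $\tau$ and $W$ give $\int wh\,dH=0$. Hence the conditional mean of $h$ under $G$, given $|y|\le1$, is $O(\varepsilon)$.

This mean is the gradient in $\theta$ of a log-partition function that is uniformly strongly convex on bounded sets. It vanishes at $\theta=0$ by symmetry. Therefore $\theta=O(\varepsilon)$, which means $\tau=O(\varepsilon)$ and $\rho^2W=\lambda I+O(\varepsilon)$. The mass condition then gives $\lambda=\chi^2_{p,\beta}+O(\varepsilon)$.

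The ellipsoid is thus within $O(\varepsilon)$ of the central ball of $G$-mass $\beta$. So $W$ is within $O(\varepsilon)$ of the covariance matrix of $G$ conditioned on that ball, as required.

### A.2. Proof of Proposition 1

*Step 1: free variables and symmetry.* In (4.1) the map $z\mapsto y(z)$ is injective, because the zero is isolated. Write its range as $\ker K$. For unrestricted $y\in\mathbb R^r$ put
$$f_1(y)=CY(I-\Gamma Y)^{-1}E\ \oplus\ KY\mathbf1.$$
By Lemma 1, $f_1$ has the exponent and corank of $f$. It has the form (4.1) with diagonal matrix $Y_1=Y\oplus Y$ and constant matrices $C_1,\Gamma_1,E_1$. Put
$$\hat Y=\begin{pmatrix}0&Y_1\\Y_1&0\end{pmatrix},\qquad\hat\Gamma=\begin{pmatrix}0&\Gamma_1^t\\\Gamma_1&0\end{pmatrix},\qquad\hat E=C_1^t\oplus E_1.$$
Then
$$\hat E^t\hat Y(I-\hat\Gamma\hat Y)^{-1}\hat E=\begin{pmatrix}0&f_1\\f_1^t&0\end{pmatrix}.\tag{A.1}$$
After a permutation, $\hat Y=Y\otimes H_0$ for a fixed symmetric $4\times4$ matrix $H_0$ of signature $(2,2)$.

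*Step 2: one occurrence of each variable.* In $\mathbb R^5$, put $s_{ij}=1$ if $|i-j|=1$ and $s_{ij}=-1$ otherwise. With $(a_1,\dots,a_5)=(3,1,1,1,3)$,
$$\sum_{i<j}s_{ij}(e_i+s_{ij}e_j)(e_i+s_{ij}e_j)^t+\sum_ia_ie_ie_i^t-\mathbf1\mathbf1^t=0.$$
The first fifteen rank one matrices form a basis of the symmetric matrices. Let $R\in\mathbb R^{16\times5}$ have the sixteen vectors as rows, and let $\pi\in\mathbb R^{16}$ list their coefficients. Then $R^t\operatorname{diag}(x)R=0$ exactly when $x$ is a multiple of $\pi$.

The form $\operatorname{diag}(\pi)$ has signature $(9,7)$ and vanishes on the five-dimensional column space of $R$. On the orthogonal complement of that space, modulo the space itself, it therefore has signature $(4,2)$. So there is $L\in\mathbb R^{16\times4}$ with
$$R^t\operatorname{diag}(\pi)L=0,\qquad L^t\operatorname{diag}(\pi)L=H_0.$$

Put $p=16r$, $\mathbf R=I_r\otimes R$ and $\mathbf L=I_r\otimes L$, with the columns of $\mathbf L$ permuted to match $\hat Y$. For $x\in\mathbb R^p$ and $X=\operatorname{diag}(x)$ define
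$$f_2(x)=\tilde N^tX(I-\tilde\Gamma X)^{-1}\tilde N,\qquad\tilde N=[\mathbf R,\ \mathbf L\hat E],\qquad\tilde\Gamma=\mathbf L\hat\Gamma\mathbf L^t.$$
We have the identity
$$X(I-\tilde\Gamma X)^{-1}=X+X\mathbf L\hat\Gamma(I-\mathbf L^tX\mathbf L\hat\Gamma)^{-1}\mathbf L^tX.$$
On the subspace $\mathcal X=\{y\otimes\pi\}$ we have $\mathbf R^tX\mathbf R=0$, $\mathbf R^tX\mathbf L=0$ and $\mathbf L^tX\mathbf L=\hat Y$. So $f_2|_{\mathcal X}$ is (A.1) bordered by zeros.

For general $x$, the leading block of $f_2$ is $\mathbf R^tX\mathbf R+O(|\mathbf R^tX\mathbf L|^2)$. The first term has norm comparable to $\operatorname{dist}(x,\mathcal X)$, and the second is $O(\operatorname{dist}(x,\mathcal X)^2)$. By Lemma 1, $f_2$ has an isolated zero with the exponent and corank of $f$.

Replace $\tilde N$ in $f_2$ by an orthonormal basis $N$ of its column space. This changes $|f_2|$ only by bounded factors. The matrix $N$ has no zero row, because $R$ has none. It is not square, because $m>1$.

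*Step 3: the factor model.* Complete $N$ to an orthogonal matrix $[V,N]$, and let $k$ be the number of columns of $V$. For small $\eta>0$ put
$$J=I-\eta\tilde\Gamma,\qquad A_0=V(V^tJV)^{-1}V^t.$$
Then $A_0$ is positive semidefinite of rank $k$, and its nonzero eigenvalues tend to $1$ as $\eta\to0$. With $x_j=d_j/(1+d_j)$ we have $I+JD=(I-\eta\tilde\Gamma X)(I+D)$, so
$$f_3(d):=N^tD(I+JD)^{-1}N=\eta^{-1}f_2(\eta x).\tag{A.2}$$

To prove identification, suppose that $A_0+D$ is positive semidefinite of rank at most $k$. Then $1+d_j\ge1-(A_0)_{jj}$, and the right-hand side tends to $(NN^t)_{jj}>0$ as $\eta\to0$. So $x$ is bounded independently of $d$ and of small $\eta$. For $\eta$ small enough, $I+JD$ is therefore invertible, and $\eta x$ lies in a ball where $0$ is the only zero of $f_2$.

The equation $A_0v=-Dv$ is equivalent to the pair of equations $N^tDv=0$ and $V^t(I+JD)v=0$. Its solutions are thus $v=(I+JD)^{-1}N\xi$ with $f_3(d)\xi=0$. They form a space of dimension at least $p-k$, so $f_3(d)=0$. By (A.2), $d=0$. Hence the model is identified for every positive $\Psi$.

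It remains to compare $f_3$ with $F$. Since $V^t(J-A_0^+)V=0$, we can write $J-A_0^+=N\Theta^t+\Theta N^t$. Put $K_1=D(I+A_0^+D)^{-1}$ and $K_2=D(I+JD)^{-1}$. The identity $K_1-K_2=K_2(J-A_0^+)K_1$ gives
$$(I-N^tK_2\Theta)\,F(d)=f_3(d)\,(I+\Theta^tK_1N).$$
Both outer factors tend to $I$ as $d\to0$. So $F$ has the exponent and corank of $f_3$, which by (A.2) are those of $f$. ∎
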